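# Sidney Decompositions, Semidefinite Programming and Single Machine Scheduling with Few Predecessors

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the problem $1|\text{prec}|\sum_j w_jC_j$, any schedule that respects Sidney's decomposition is within a factor of two of optimal. We use a semidefinite relaxation to choose the order inside each block. Suppose that every job has at most $\Delta$ predecessors, direct or indirect, or more generally that the predecessors of each job can be covered by $\Delta$ chains. We give a randomized polynomial-time algorithm with expected ratio $2-(\frac43-o(1))\frac{\ln\ln\Delta}{\ln\Delta}$ as $\Delta\to\infty$. The best previous ratio for at most $\Delta$ predecessors was $2-\frac{2}{\Delta+1}$. We show that the constant $\frac43$ is exact for our relaxation. Finally, assuming the Small Set Expansion Hypothesis, we show that a ratio of $2-(2+o(1))\frac{\ln\ln\Delta}{\ln\Delta}$ is NP-hard to achieve.

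*Subject classifications:* Production/scheduling: single machine, precedence constraints, approximation. Programming: semidefinite relaxation. Analysis of algorithms: hardness of approximation.

## 1 Introduction

In the problem $1|\text{prec}|\sum_j w_jC_j$, a set $N$ of $n$ jobs must be sequenced on one machine. Job $j$ has a processing time $p_j\ge0$ and a weight $w_j\ge0$, and the sequence must extend a given partial order on $N$. The cost to be minimized is $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$.

The problem is NP-hard (Lawler 1978), and linear programming gives a 2-approximation (Hall et al. 1997). Margot, Queyranne and Wang (2003) and, independently, Chekuri and Motwani (1999) proved that every schedule consistent with the decomposition of Sidney (1975) attains this factor. Correa and Schulz (2005) and Ambühl and Mastrolilli (2009) then showed that the problem is a special case of weighted vertex cover, so the ratio $2-\Omega(1/\sqrt{\log n})$ of Karakostas (2009) applies. Under a variant of the Unique Games Conjecture, no constant below 2 is achievable (Bansal and Khot 2009).

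Better constants are possible for restricted orders. If each job has at most $\Delta$ predecessors, the best ratio we know of is $2-2/(\Delta+1)$, due to Ambühl et al. (2011). Farhadi et al. (2021) obtain the same ratio for the special case of minimum latency set cover with sets of size at most $\Delta$. If the number of successors is *also* at most $\Delta$, the vertex cover graph has degree at most $(\Delta+1)^2$, and the algorithm of Halperin (2002) gives $2-(1-o(1))\ln\ln\Delta/\ln\Delta$. A bound on predecessors alone does not bound the degree of that graph.

In Section 3, we strengthen the linear program that Margot, Queyranne and Wang use for a single block to a semidefinite program. In Section 4, we round it and obtain the expected ratio
$$2-\Big(\frac43-o(1)\Big)\frac{\ln\ln\omega}{\ln\omega},$$
provided that no job has more than $\omega$ pairwise incomparable predecessors. Since one may take $\omega=\Delta$, this improves both degree bounds above for large $\Delta$. An explicit version improves on $2-2/(\Delta+1)$ for every $\Delta\ge405$. For large $n$, our ratio is also better than that of Karakostas when $\ln\omega=O(\sqrt{\ln n})$, although not for arbitrary orders.

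Section 5 contains two lower bounds for instances with at most $\Delta$ predecessors per job. The integrality gap of the relaxation matches the ratio above, including the constant $4/3$. Under the Small Set Expansion Hypothesis, replacing $4/3$ by a constant greater than 2 is NP-hard. Under that hypothesis, the approximation threshold is therefore $2-\Theta(\ln\ln\Delta/\ln\Delta)$. The analogous result for vertex cover, under the Unique Games Conjecture, is due to Austrin, Khot and Safra (2011). We do not determine the best constant between $4/3$ and 2.

## 2 Basic notation and definitions

We write $i\prec j$ if $i$ must precede $j$, directly or indirectly, and $i\preceq j$ if $i\prec j$ or $i=j$. A set $I$ is *initial* if $i\preceq j\in I$ implies $i\in I$. We use $p(I)$ and $w(I)$ for sums over $I$. Schedules are feasible and have no idle time.

The *local width* of the order is the largest size of an antichain contained in one of the sets $\{h:h\preceq j\}$. It can be computed by bipartite matching. By Dilworth's theorem, it is at most $\omega$ if and only if each of these sets is a union of at most $\omega$ chains.

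As is customary, we ignore the exponentially small errors made in solving a semidefinite program and in sampling continuous variables. Up to such an error, we may also assume $p>0$ when decomposing an instance. (An instance with optimal cost zero is trivial.)

A *Sidney decomposition* is an ordered partition $(J_1,\dots,J_k)$ of $N$ in which $J_a$ maximizes $w(I)/p(I)$ over the nonempty initial sets $I$ of $J_a\cup\dots\cup J_k$. Some optimal schedule processes the blocks in this order (Sidney 1975), and a decomposition can be found in polynomial time (Lawler 1978; Margot, Queyranne and Wang 2003).

An instance is *normalized* if $p(N)=w(N)=1$ and $w(I)\le p(I)$ for every initial set $I$.

**Lemma 2.1** *An algorithm with expected ratio $\alpha$ on normalized instances of local width at most $\omega$ gives the same ratio on all instances of local width at most $\omega$.*

**Proof:** The cost of a schedule that follows a Sidney decomposition is the sum of its costs on the separate blocks, plus the nonnegative constant $\sum_{a<b}p(J_a)w(J_b)$. A block of weight zero has cost zero. Any other block becomes normalized after scaling $p$ and $w$, and its local width is at most $\omega$. □

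On a normalized instance, the cost of a schedule equals 1 minus its *gain*
$$\sum_{j\text{ scheduled before }i}w_jp_i .$$

**Lemma 2.2** *On a normalized instance, there is a random pair $(h,j)$ with $h\preceq j$ such that $h$ has distribution $p$ and $j$ has distribution $w$.*

**Proof:** For $J\subseteq N$, the set $I=\{h:h\preceq j\text{ for some }j\in J\}$ is initial, so $w(J)\le w(I)\le p(I)$. This is Hall's condition for the transportation problem with supplies $p$, demands $w$ and arcs $h\preceq j$. □

A reader interested only in hardness may now go to Sections 5.1 and 5.3.

## 3 A Semidefinite Relaxation

In this section, we define the relaxation for a normalized instance and derive the estimates needed for rounding. Each job has a real variable $M_j$, standing for its midpoint $C_j-p_j/2$, and a vector $u_j$. With $d_{ij}=\|u_i-u_j\|^2$, the program SDP is
$$
\begin{aligned}
\min\quad&\textstyle\sum_j w_j(M_j+p_j/2)\\
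\text{s.t.}\quad&\textstyle\sum_j p_jM_j=\frac12,&&&&(1)\\
&M_j-M_i\ge (p_i+p_j)/2&&\forall\, i\prec j,&&(2)\\
&d_{ij}=M_j-M_i&&\forall\, i\prec j,&&(3)\\
&\textstyle\sum_{i,j}p_ip_jd_{ij}=\frac13\big(1-\sum_jp_j^3\big),&&&&(4)\\
&d_{ij}\le1,\quad d_{ij}\le d_{ih}+d_{hj}&&\forall\, h,i,j.&&(5)
\end{aligned}
$$
Constraints (1) and (2) are the global parallel equation and the precedence constraints of Margot, Queyranne and Wang. Equation (4) is known from facility layout (Amaral and Letchford 2013). Squared Euclidean metrics were used for other ordering problems by Charikar et al. (2010).

**Lemma 3.1** *The optimal value of SDP is at most the optimal cost of a schedule.*

**Proof:** Given a schedule, let $M_j$ be the midpoint of job $j$ and let $u_j\in L^2[0,1]$ be the indicator of $[0,M_j]$. Then $d_{ij}=|M_i-M_j|$, so (2), (3) and (5) hold. Splitting $\int_0^1t\,dt=\frac12$ over the job intervals gives (1). In $\int_0^1\!\int_0^1|s-t|\,ds\,dt=\frac13$, an ordered pair of distinct jobs contributes $p_ip_jd_{ij}$, and a job paired with itself contributes $p_j^3/3$. This gives (4). □

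**Lemma 3.2** *Let $(h,j)$ be as in Lemma 2.2, and let $i$ be drawn independently from $p$. Every feasible solution of SDP has value at least $\frac12$. If its value is at most $\frac12+\eta$, then*
$$\mathbb E\,d_{hj}\le\eta\qquad\text{and}\qquad\mathbb E\,d_{ij}\ge(1-5\eta)/3 .$$

**Proof:** By (1) and (3), the value equals $\frac12+\mathbb E[d_{hj}+p_j/2]$, which proves the first two claims. Moreover $d_{hj}+p_j/2\ge p_h/2$. This is trivial if $h=j$, and follows from (2) and (3) otherwise. Hence $\sum_kp_k^3\le\sum_kp_k^2=\mathbb E\,p_h\le2\eta$. By (4) and (5),
$$\mathbb E\,d_{ij}\ge\mathbb E\,d_{ih}-\mathbb E\,d_{hj}\ge(1-2\eta)/3-\eta.\qquad□$$

## 4 Rounding the Relaxation

In this section, we prove the main result.

**Theorem 4.1** *There is a randomized polynomial-time algorithm whose expected cost, on instances of local width at most $\omega$, is at most $\alpha(\omega)$ times the optimum, where*

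*(i)* $\displaystyle\alpha(\omega)\le2-\frac{2}{9\ln\omega+351}$ *for every $\omega\ge1$;*

*(ii)* $\displaystyle\alpha(\omega)\le2-\Big(\frac43-o(1)\Big)\frac{\ln\ln\omega}{\ln\omega}$ *as $\omega\to\infty$.*

*On normalized instances, these guarantees hold relative to the optimal value of SDP.*

If the value of SDP is well above $\frac12$, any schedule will do. The task is to find a schedule with noticeable gain when the value is close to $\frac12$.

### 4.1 The Algorithm

The rounding has two parameters $s,\lambda>0$.

1. Draw $y$ uniformly from $(0,1]$ and, independently, a standard Gaussian vector $g$. Put $K=\lambda/(sy)$.
2. Compute $F_j=g\cdot u_j+KM_j$ and $Y_j=\max_{h\preceq j}F_h$ for every job $j$.
3. Sequence the jobs by nondecreasing $Y_j$, breaking ties by a fixed linear extension of $\prec$.

The schedule is feasible because $i\prec j$ implies $Y_i\le Y_j$. Like Karger, Motwani and Sudan (1998) and Halperin (2002), we weigh one Gaussian tail against a union bound over local conflicts. Here the drift $KM_j$ lets us treat a whole chain as a single conflict.

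Let $Q(s)$ be the probability that a standard normal variable exceeds $s$.

**Proposition 4.2** *Let $0<\gamma<\frac16$ and $\eta>0$ satisfy*
$$\eta\Big(\frac{2\lambda}{s^2}+\frac53\Big)\le\frac13-2\gamma.\tag{6}$$
*On a normalized instance of local width at most $\omega$, rounding a solution of value at most $\frac12+\eta$ gives expected gain at least $\frac12\gamma^{3/2}Q(s)-\omega e^{-\lambda}$.*

The proof uses two lemmas. Put $a=sy/2$ and $r=s^2/(2\lambda)$, so that $2Ka=\lambda$ and $Kr=s/(2y)$.

**Lemma 4.3** *For every job $j$ and every value of $y$, $\Pr(Y_j>F_j+a)\le\omega e^{-\lambda}$.*

**Proof:** Consider a chain $j=h_0\succ h_1\succ\dots\succ h_m$, and put $v_t=u_{h_t}-u_{h_{t-1}}$. For $t<t'$, constraint (3) gives
$$2v_t\cdot v_{t'}=d_{h_{t-1}h_{t'}}+d_{h_th_{t'-1}}-d_{h_{t-1}h_{t'-1}}-d_{h_th_{t'}}=0 .$$
The increments $F_{h_t}-F_{h_{t-1}}=g\cdot v_t-K\|v_t\|^2$ are therefore independent. Since $\mathbb E\,e^{2Kg\cdot v_t}=e^{2K^2\|v_t\|^2}$, the sequence $\exp(2K(F_{h_t}-F_j))$ is a nonnegative martingale starting at 1. By Doob's maximal inequality, it exceeds $e^{2Ka}=e^\lambda$ at some step with probability at most $e^{-\lambda}$. The set $\{h:h\preceq j\}$ is covered by at most $\omega$ such chains. □

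**Lemma 4.4** *Under the assumptions of Proposition 4.2, draw $i$ from $p$ and $j$ from $w$ independently. With probability at least $\gamma/2$,*
$$M_j-M_i<r(d_{ij}-\gamma).\tag{7}$$

**Proof:** Take $h,i,j$ as in Lemma 3.2. Let $T$ be the point of $[-r,r]$ closest to $M_i-M_h$. As $i$ and $h$ are independent and identically distributed, $\mathbb E\,T=0$. Define
$$U=r(d_{ij}-\gamma)-d_{hj}+T .$$
By Lemma 3.2 and (6),
$$\mathbb E\,U\ge r\Big(\frac{1-5\eta}{3}-\gamma\Big)-\eta\ge r\gamma .$$
Also $U\le2r$, so $\Pr(U>0)\ge\gamma/2$.

If $U>0$, then $T>-r$, and hence $T\le M_i-M_h$. In that case
$$M_j-M_i=d_{hj}-(M_i-M_h)\le d_{hj}-T<r(d_{ij}-\gamma).\qquad□$$

**Proof of Proposition 4.2:** Fix a pair satisfying (7), and put $D=d_{ij}\in[0,1]$. With probability at least $\sqrt\gamma$, we have $(y-\sqrt D)^2\le\gamma$. For such $y$,
$$a+K(M_j-M_i)<\frac{s}{2y}\,(y^2+D-\gamma)\le s\sqrt D .$$
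Independently, $g\cdot(u_i-u_j)\ge s\sqrt D$ with probability at least $Q(s)$. When both events occur, $F_i>F_j+a$.

Now draw $i$ from $p$ and $j$ from $w$ independently. By Lemma 4.4, $F_i>F_j+a$ with probability at least $\frac12\gamma^{3/2}Q(s)$. If in addition $Y_j\le F_j+a$, then $Y_j<F_i\le Y_i$, so $j$ is scheduled before $i$. The expected gain is exactly the probability that $j$ is scheduled before $i$, and Lemma 4.3 completes the proof. □

### 4.2 Choosing the Parameters

**Proof of Theorem 4.1:** By Lemma 2.1, we may assume that the instance is normalized. We round an optimal solution of SDP, whose value is $z\ge\frac12$. Suppose that the parameters satisfy (6) and
$$\tfrac12\gamma^{3/2}Q(s)-\omega e^{-\lambda}\ge2\eta.\tag{8}$$
If $z>\frac12+\eta$, the cost is at most $1\le2z/(1+2\eta)$. Otherwise, Proposition 4.2 bounds the expected cost by $1-2\eta\le2z/(1+2\eta)$. In both cases the ratio is at most $2/(1+2\eta)$.

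(i) Take $\gamma=\frac19$, $s=1$, $\lambda=\ln\omega+38$ and $\eta=1/(18\lambda+15)$. Then (6) holds with equality. Since $Q(1)>0.158$, the left side of (8) exceeds $0.0029$, whereas $2\eta\le2/699<0.0029$. The ratio is at most $2-4/(18\ln\omega+701)$.

(ii) Let $\omega$ be large, and put $L=\ln\omega$ and $\ell=\ln L$. Take
$$\gamma=1/\ell,\qquad\lambda=L+\ell,\qquad s=\sqrt{2\ell-6\ln\ell}-1,$$
and define $\eta$ by equality in (6). Then $\eta=(\frac13-o(1))\ell/L$. Integrating the normal density over $[s,s+1]$ gives $Q(s)\ge\ell^3/(\sqrt{2\pi}L)$. The left side of (8) is thus at least $(\ell^{3/2}/\sqrt{8\pi}-1)/L$, which exceeds $2\eta$ for large $\omega$. Finally, $2/(1+2\eta)=2-(\frac43-o(1))\ell/L$.

The algorithm uses the valid choice with the larger $\eta$. □

**Corollary 4.5** *Let $\Delta\ge1$. The expected ratio $\alpha(\Delta)$ is achievable if every job has at most $\Delta$ predecessors, and also if every job has at most $\Delta$ successors.*

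**Proof:** In the first case, the local width is at most $\Delta$. The cost of a schedule is the sum of $p_iw_j$ over the pairs with $i$ no later than $j$. It is unchanged if we exchange $p$ and $w$ and reverse both the order and the schedule. This reduces the second case to the first. □

## 5 Lower Bounds: integrality gap and hardness

Both lower bounds use the same kind of instance, which we describe first.

### 5.1 Sampled Instances

Throughout Section 5, $\Delta$ is a sufficiently large fixed integer, $L=\ln\Delta$ and $\ell=\ln L$. We fix a rational number $\theta$ with
$$(\ell+\ln\ell)/L\le\theta\le(\ell+2\ln\ell)/L .$$

Let $(X,B)$ be a pair of random variables with finitely many values. Given $X$, draw $B_1,\dots,B_\Delta$ independently from the conditional distribution of $B$. The *sampled instance* has two kinds of jobs:

- a *lower job* for each value $b$ of $B$, with processing time $\Pr(B=b)$ and weight 0;
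- an *upper job* for each outcome $(X,B_1,\dots,B_\Delta)$, with processing time 0, weight equal to the probability of the outcome, and predecessors $B_1,\dots,B_\Delta$.

Every job has at most $\Delta$ predecessors. The instance is normalized, since $w(I)\le\Pr(B_1\in I)=p(I)$ for every initial set $I$. For a function $f$ on the lower jobs, write $\bar f=\mathbb E[f(B)\mid X]$.

**Lemma 5.1** *Suppose that every $f$ with values in $[1/\Delta,1]$ satisfies*
$$\mathbb E\big[\bar f^{\,-\theta}\big]\le\frac{2}{\mathbb E f(B)}.\tag{9}$$
*Then every schedule of the sampled instance costs at least $1-3/L$.*

**Proof:** Fix a schedule and a lower job $b$. Let $\mathcal B$ consist of $b$ and the lower jobs after it, and put $\beta=p(\mathcal B)$ and $\xi=\Pr(B\in\mathcal B\mid X)$. An upper job scheduled before $b$ has no predecessor in $\mathcal B$. The weight scheduled before $b$ is therefore at most $\mathbb E(1-\xi)^\Delta$.

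Let $f$ be 1 on $\mathcal B$ and $1/\Delta$ elsewhere. Then $\Delta\bar f\le1+\Delta\xi$, so
$$(1-\xi)^\Delta\le(1+\Delta\xi)^{-1}\le(1+\Delta\xi)^{-\theta}\le(\Delta\bar f)^{-\theta}.$$
Put $\sigma=2/(L\ell)\ge2\Delta^{-\theta}$. By (9), the weight before $b$ is at most $\min\{1,\sigma/\beta\}$. Job $b$ starts at time $1-\beta$, so this is at most $\min\{1,\sigma/(1-t)\}$ at every time $t$ at which $b$ is in process. Hence the gain is at most
$$\int_0^1\min\Big\{1,\frac{\sigma}{1-t}\Big\}\,dt=\sigma\Big(1+\ln\frac1\sigma\Big)\le\frac3L .\qquad□$$

### 5.2 The Integrality Gap

**Theorem 5.2** *Over normalized instances with at most $\Delta$ predecessors per job, the supremum of the ratio between the optimal cost and the value of SDP is $2-(\frac43+o(1))\frac{\ln\ln\Delta}{\ln\Delta}$ as $\Delta\to\infty$.*

**Proof:** Theorem 4.1 gives the upper bound. For the lower bound, let $X$ be uniform on $\{0,1\}^R$, and obtain $B$ by flipping each bit independently with probability $\theta/2$. Corresponding bits then have correlation $\rho=1-\theta$.

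We use the reverse hypercontractive inequality of Borell (1982); see also Mossel et al. (2006). For positive $f$ and nonzero $a\le b<1$ with $\rho^2\le(1-b)/(1-a)$, it states that
$$(\mathbb E\bar f^{\,a})^{1/a}\ge(\mathbb Ef^b)^{1/b}.$$
The choice $a=-\theta$, $b=\theta$ is allowed. For $f\le1$ it gives $\mathbb E\bar f^{\,-\theta}\le1/\mathbb Ef^\theta\le1/\mathbb Ef$. By Lemma 5.1, every schedule costs at least $1-3/L$.

To construct a solution of SDP, we assign a point $z_j\in[0,1]^R$ to each job and set
$$d_{ij}=\frac{2(1-4^{-R})}{3R}\,\|z_i-z_j\|_1 .$$
An $\ell_1$ metric is squared Euclidean, so suitable vectors exist and (5) holds. A lower job $b$ receives $z_b=b$ and $M_b=\frac12$, which gives (1) and (4). An upper job $j$ will receive a point equidistant from its predecessors. Setting $M_j=\frac12+d_{B_1j}$ then gives (3).

Let $n_k=\|B_k-X\|_1$. Call an outcome *typical* if, for every $k$,

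- $|n_k-\theta R/2|\le R^{2/3}$, and
- in at least $R^{2/3}$ coordinates, $B_k$ is the only one of $B_1,\dots,B_\Delta$ that differs from $X$.

As $R\to\infty$, an outcome is typical with probability tending to 1. For a typical outcome, start at $X$. For each $k$, use the coordinates in which $B_k$ alone differs to move towards $B_k$ by a total of $a_k=(n_k-\min_ln_l)/2\le R^{2/3}$. The distance from the resulting point to $B_k$ is
$$n_k-2a_k+\sum_la_l=\min_ln_l+\sum_la_l=\theta R/2+o(R),$$
which does not depend on $k$. For any other outcome, use the center of the cube.

For large $R$, constraint (2) holds because all processing times are at most $2^{-R}$. The value of the solution tends to $\frac12+\theta/3$. The supremum is therefore at least $(1-3/L)/(\frac12+\theta/3)\ge2-\frac43\theta-O(1/L)$. □

### 5.3 Hardness of Approximation

In a regular graph $G=(V,E)$, let $\Phi(S)$ be the probability that one step of the random walk, started at a uniform vertex of $S$, leaves $S$. The *Small Set Expansion Hypothesis* (Raghavendra and Steurer 2010) asserts that for every $\zeta>0$ there is a $\delta\in(0,1)$ for which it is NP-hard to distinguish the following cases:

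- YES: some set $S$ with $|S|=\delta|V|$ has $\Phi(S)\le\zeta$;
- NO: every set $S$ with $|S|=\delta|V|$ has $\Phi(S)\ge1-\zeta$.

We may assume that $\delta|V|$ is an integer and is at least 2.

**Theorem 5.3** *Assume the Small Set Expansion Hypothesis. There is a function $\varepsilon(\Delta)\to0$ such that, for every sufficiently large fixed $\Delta$, it is NP-hard to approximate $1|\mathrm{prec}|\sum_jw_jC_j$ within*
$$2-(2+\varepsilon(\Delta))\frac{\ln\ln\Delta}{\ln\Delta}$$
*on orders of height two with at most $\Delta$ predecessors per job. This holds even with positive processing times.*

The reduction works with unordered tuples of vertices, an idea from Raghavendra, Steurer and Tulsiani (2012) that Manurangsi (2018) applied to biclique problems.

Let $q$ be a large integer. Let $\Omega=V\times\{1,\dots,q\}$ be the vertex set of $q$ disjoint copies of $G$, and let $P$ be its random walk operator. Measures, inner products and norms on $\Omega$ refer to the uniform distribution $\mu$. Put
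$$R=\lceil\sqrt q/\delta\rceil,\qquad m=\lfloor(1-2\theta)R\rfloor .$$
Let $X=(x_1,\dots,x_m)$ be uniform on $\Omega^m$. Independently for each $t$, let $y_t$ be a random neighbor of $x_t$ if $t\le m$, and a uniform element of $\Omega$ if $m<t\le R$. Let $B$ be the *multiset* $\{y_1,\dots,y_R\}$.

The reduction outputs the sampled instance of $(X,B)$. It runs in polynomial time because $q$, $R$ and $\Delta$ are constants.

**Lemma 5.4** *In the YES case, some schedule costs at most $e^{-\delta m}+\Delta\zeta+\delta R/q+R/(R+m)$.*

**Proof:** Give $(v,a)\in\Omega$ the label $a$ if $v\in S$, and the label $\infty$ otherwise. For a tuple or multiset, let $\Lambda(\cdot)$ be its least label. Schedule the lower jobs by nondecreasing $\Lambda$, and each upper job as early as possible.

If $B'$ is an independent copy of $B$, the cost is at most $\Pr(\Lambda(B')\le\max_k\Lambda(B_k))$. This event is covered by the following four.

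(a) $\Lambda(X)=\infty$. This has probability $(1-\delta)^m\le e^{-\delta m}$.

(b) $\Lambda(X)<\Lambda(B_k)$ for some $k$. Condition on the labels of $x_1,\dots,x_m$, with $\Lambda(X)$ finite. The first element of least label is then uniform in a copy of $S$, and its neighbor in $B_k$ has another label with probability at most $\zeta$. So the event has probability at most $\Delta\zeta$.

(c) $\Lambda(B')=\Lambda(X)<\infty$. Each finite label has measure $\delta/q$, so this has probability at most $\delta R/q$.

(d) $\Lambda(B')<\Lambda(X)$. Among the $R+m$ independent uniform elements of $B'$ and $X$, choose one of least label at random. By symmetry, it comes from $B'$ with probability $R/(R+m)$, and event (d) forces it to do so. □

**Lemma 5.5** *Fix $q$, $C\ge1$ and $0<\tau\le1$. If $\zeta$ is small enough in terms of these numbers, then in the NO case every $\psi:\Omega\to[-1,1]$ with support of measure at most $C/R$ satisfies $\|P\psi\|^2\le\tau^2/R$.*

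**Proof:** Let $T$ be the support, $\kappa=\tau^2/(2C)$ and $T'=\{P1_T>\kappa\}$. Then
$$\|P\psi\|^2\le\|P1_T\|^2\le\kappa\mu(T)+\langle1_{T'},P1_T\rangle,$$
and the first term is at most $\tau^2/(2R)$.

By Markov's inequality, $T$ and $T'$ each have measure at most $C/(\kappa R)$, and hence at most $(C\sqrt q/\kappa)\,\delta|V|$ elements. Each can thus be cut into at most $H=q+3C\sqrt q/\kappa$ pieces, where a piece lies in one copy of $G$ and has at most $\delta|V|/2$ elements.

Two pieces in different copies contribute nothing to $\langle1_{T'},P1_T\rangle$. Two pieces in the same copy lie in a common set of size $\delta|V|$, so they contribute at most $\zeta\delta/q\le2\zeta/R$. It suffices to take $\zeta\le\tau^2/(4H^2)$. □

The next lemma replaces Borell's inequality. Its proof controls a martingale by a level-one inequality of the kind proved by Talagrand (1996), following the approach of Eldan (2015) to Gaussian noise stability.

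**Lemma 5.6** *If $\zeta$ is small enough in terms of $\Delta$ and $q$, then (9) holds in the NO case for every $f$ with values in $[1/\Delta,1]$.*

**Proof:** Let $0<\tau\le1/\Delta$ be a number to be fixed at the end. In this proof, the constants in $O(\cdot)$ depend only on $\Delta$. The martingale $Z_k=\mathbb E[f(B)\mid x_1,\dots,x_k]$ takes values in $[1/\Delta,1]$, with $Z_0=\mathbb Ef(B)$ and $Z_m=\bar f$.

Fix $k<m$ and condition on $x_1,\dots,x_k$. Put $Z=Z_k$ and $\nu=R-k\ge2\theta R$. Averaging $f$ over $y_1,\dots,y_k$ leaves a symmetric function $F$ of the $\nu$ independent uniform variables $y_{k+1},\dots,y_R$. It has values in $[1/\Delta,1]$ and mean $Z$. Define
$$\varphi(x)=\mathbb E[F\mid y_{k+1}=x]-Z .$$
Then $\mathbb E\varphi=0$, $|\varphi|\le1$, and the increment $D=Z_{k+1}-Z_k$ equals $(P\varphi)(x_{k+1})$. By symmetry and Bessel's inequality, $\nu\|\varphi\|^2\le\operatorname{Var}F\le1$.

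Write $\varphi=\varphi_0+\varphi_1$, where $\varphi_0=\varphi\cdot1_{\{|\varphi|\le\tau\}}$. We bound the two parts separately.

(I) The support of $\varphi_1$ has measure at most $1/(2\theta\tau^2R)$. By Lemma 5.5, $\|P\varphi_1\|^2\le\tau^2/R$ when $\zeta$ is small enough.

(II) Put $v=\|\varphi_0\|^2$, $\chi=\varphi_0-\mathbb E\varphi_0$ and $W=\sum_{t>k}\chi(y_t)$. Then $\mathbb E[FW]=\nu\langle\varphi,\chi\rangle=\nu v$. We have $|\chi/Z|\le2\tau\Delta$ and $\mathbb E\chi^2\le v$. The inequality $e^u\le1+u+\frac12u^2e^{|u|}$ therefore gives
$$\mathbb E\,e^{\chi/Z}\le\exp\Big(\frac{v\,e^{2\tau\Delta}}{2Z^2}\Big).$$
By Jensen's inequality for the probability density $F/Z$, and since $F\le1$,
$$\exp\Big(\frac{\nu v}{Z^2}\Big)\le\mathbb E\Big[\frac FZ\,e^{W/Z}\Big]\le\frac1Z\exp\Big(\frac{\nu v\,e^{2\tau\Delta}}{2Z^2}\Big).$$
Thus $\nu v(2-e^{2\tau\Delta})\le2Z^2\ln(1/Z)$. As $\nu v\le1$, it follows that $\nu v\le2Z^2\ln(1/Z)+O(\tau)$.

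(III) The operator $P$ increases neither the $L^2$ norm nor the maximum norm. From (I) and (II),
$$\mathbb E D^2\le\Big(\sqrt v+\frac{\tau}{\sqrt R}\Big)^2\le\frac{2Z^2\ln(1/Z)}{\nu}+O(\tau/R),$$
$$\mathbb E|D|^3\le4\tau\|P\varphi_0\|^2+4\|P\varphi_1\|^2=O(\tau/R).$$

(IV) Put $c_k=(R-k)/(R+k)$ and $c=c_{k+1}$. Then
$$\frac{c(c+1)}{\nu}\le\frac{2R}{(R+k)(R+k+1)}=c_k-c .$$
The third derivative of $z^{-c}$ is $O(1)$ on $[1/\Delta,1]$, and $\mathbb ED=0$. By Taylor's formula and (III),
$$\mathbb E(Z+D)^{-c}\le Z^{-c}\Big(1+(c_k-c)\ln\frac1Z\Big)+O(\tau/R)\le Z^{-c_k}+O(\tau/R).$$

Now remove the conditioning and sum over $k<m$. Since $c_0=1$, $c_m\ge\theta$ and $\bar f\le1$,
$$\mathbb E\bar f^{\,-\theta}\le\mathbb EZ_m^{-c_m}\le\frac1{\mathbb Ef(B)}+O(\tau).$$
Choose $\tau$, depending only on $\Delta$, so that the last term is at most 1. As $\mathbb Ef(B)\le1$, this gives (9). □

**Proof of Theorem 5.3:** We have $\sqrt q\le\delta R\le\sqrt q+1$. Hence, as $q\to\infty$, the sum $e^{-\delta m}+\delta R/q+R/(R+m)$ tends to $1/(2-2\theta)$ uniformly in $\delta$. Choose $q$ so that this sum is at most $1/(2-2\theta)+1/L$. Next choose $\zeta\le1/(\Delta L)$ small enough for Lemma 5.6. Finally take $\delta$ from the hypothesis.

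By Lemma 5.4, the optimal cost in the YES case is at most $1/(2-2\theta)+2/L$. By Lemmas 5.6 and 5.1, it is at least $1-3/L$ in the NO case.

Now give the upper jobs positive processing times with sum at most $1/L$. No cost decreases, and none increases by more than $1/L$. The ratio between the two cases is at least
$$\frac{1-3/L}{1/(2-2\theta)+3/L}\ge2-2\theta-O(1/L)=2-(2+o(1))\frac{\ln\ln\Delta}{\ln\Delta}.\qquad□$$

## 6 References

Amaral A.R.S., Letchford A.N. 2013. "A Polyhedral Approach to the Single Row Facility Layout Problem", *Mathematical Programming* 141, 453–477.

Ambühl C., Mastrolilli M. 2009. "Single Machine Precedence Constrained Scheduling Is a Vertex Cover Problem", *Algorithmica* 53, 488–503.

Ambühl C., Mastrolilli M., Mutsanas N., Svensson O. 2011. "On the Approximability of Single-Machine Scheduling with Precedence Constraints", *Mathematics of Operations Research* 36, 653–669.

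Austrin P., Khot S., Safra M. 2011. "Inapproximability of Vertex Cover and Independent Set in Bounded Degree Graphs", *Theory of Computing* 7, 27–43.

Bansal N., Khot S. 2009. "Optimal Long Code Test with One Free Bit", *Proceedings of FOCS*, 453–462.

Borell C. 1982. "Positivity Improving Operators and Hypercontractivity", *Mathematische Zeitschrift* 180, 225–234.

Charikar M., Hajiaghayi M.T., Karloff H., Rao S. 2010. "$\ell_2^2$ Spreading Metrics for Vertex Ordering Problems", *Algorithmica* 56, 577–604.

Chekuri C., Motwani R. 1999. "Precedence Constrained Scheduling to Minimize Sum of Weighted Completion Times on a Single Machine", *Discrete Applied Mathematics* 98, 29–38.

Correa J.R., Schulz A.S. 2005. "Single-Machine Scheduling with Precedence Constraints", *Mathematics of Operations Research* 30, 1005–1021.

Eldan R. 2015. "A Two-Sided Estimate for the Gaussian Noise Stability Deficit", *Inventiones Mathematicae* 201, 561–624.

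Farhadi M., Gupta S., Sun S., Tetali P., Wigal M.C. 2021. "Hardness and Approximation of Submodular Minimum Linear Ordering Problems", arXiv:2108.00914.

Hall L.A., Schulz A.S., Shmoys D.B., Wein J. 1997. "Scheduling to Minimize Average Completion Time: Off-Line and On-Line Approximation Algorithms", *Mathematics of Operations Research* 22, 513–544.

Halperin E. 2002. "Improved Approximation Algorithms for the Vertex Cover Problem in Graphs and Hypergraphs", *SIAM Journal on Computing* 31, 1608–1623.

Karakostas G. 2009. "A Better Approximation Ratio for the Vertex Cover Problem", *ACM Transactions on Algorithms* 5, Article 41.

Karger D., Motwani R., Sudan M. 1998. "Approximate Graph Coloring by Semidefinite Programming", *Journal of the ACM* 45, 246–265.

Lawler E.L. 1978. "Sequencing Jobs to Minimize Total Weighted Completion Time Subject to Precedence Constraints", *Annals of Discrete Mathematics* 2, 75–90.

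Manurangsi P. 2018. "Inapproximability of Maximum Biclique Problems, Minimum $k$-Cut and Densest At-Least-$k$-Subgraph from the Small Set Expansion Hypothesis", *Algorithms* 11, Article 10.

Margot F., Queyranne M., Wang Y. 2003. "Decompositions, Network Flows, and a Precedence Constrained Single-Machine Scheduling Problem", *Operations Research* 51, 981–992.

Mossel E., O'Donnell R., Regev O., Steif J.E., Sudakov B. 2006. "Non-Interactive Correlation Distillation, Inhomogeneous Markov Chains, and the Reverse Bonami–Beckner Inequality", *Israel Journal of Mathematics* 154, 299–336.

Raghavendra P., Steurer D. 2010. "Graph Expansion and the Unique Games Conjecture", *Proceedings of STOC*, 755–764.

Raghavendra P., Steurer D., Tulsiani M. 2012. "Reductions between Expansion Problems", *Proceedings of CCC*, 64–73.

Sidney J.B. 1975. "Decomposition Algorithms for Single-Machine Sequencing with Precedence Relations and Deferral Costs", *Operations Research* 23, 283–298.

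Talagrand M. 1996. "How Much Are Increasing Sets Positively Correlated?", *Combinatorica* 16, 243–258.
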